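# Optimal adaptive estimation of a quadratic functional from a deconvolution problem over dense and sparse Besov balls

Claude

*Autonomous unpublished manuscript*

**Abstract** A periodic function $f$ is convolved with a known kernel and observed in Gaussian white noise. We estimate $\|f\|_2^2$ under the mean squared error, using a wavelet estimator that selects a threshold at each level. When the Fourier coefficients of the kernel have an exact polynomial order, we determine the minimax rate and the optimal adaptive rate, logarithmic factors included, over every Besov ball $B^s_{p,q}$ with $0<p,q\le\infty$ and $s>(1/p-1/2)_+$. Three zones appear for $p<2$, and adaptation is free in two of them. These rates follow from a more general property. For such kernels, up to a constant factor and an additive term of order $n^{-1}$, our estimator matches the maximal risk of any estimator whose risk at $f=0$ is $O(n^{-1})$. This holds simultaneously on all classes stable under shrinkage and level-wise rearrangement of the wavelet coefficients. The same estimator attains the minimax rate over these Besov balls when the Fourier coefficients have an exact exponential order.

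**Keywords** Deconvolution · Quadratic functionals · Adaptive estimation · Sparse Besov balls · Wavelets · Constrained risk

## 1 Motivation

Consider the process $\{Y(t);\ t\in[0,1]\}$ given by

$$
dY(t)=(f\star g)(t)\,dt+n^{-1/2}dW(t),\qquad (f\star g)(t)=\int_0^1f(t-u)g(u)\,du. \tag{1}
$$

Here $W$ is a standard Brownian motion, and $f$ and $g$ are real and one-periodic. The function $f$ is unknown and square integrable, while $g$ is known and integrable. The quantity of interest is $\|f\|_2^2=\int_0^1f^2$, and the risk of an estimator $\widetilde Q$ is

$$
R(\widetilde Q,f)=\mathbb E_f\big((\widetilde Q-\|f\|_2^2)^2\big).
$$

For direct observations, the minimax theory goes back to Bickel and Ritov (1988) and Donoho and Nussbaum (1990). Efromovich and Low (1996) showed that adaptation costs a logarithmic factor. Adaptive estimators were built by Gayraud and Tribouley (1999) and Laurent and Massart (2000). The sparse Besov balls, those with $p<2$, were settled by Cai and Low (2005, 2006). Finite-dimensional sparse classes are treated in Collier et al. (2017).

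For indirect observations, Butucea (2007), Butucea and Méziani (2011) and Kroll (2019) study non-adaptive estimators over ellipsoids. Neubert et al. (2024) give a data-driven rule for multiplicative errors, ordinary smooth or supersmooth. In model (1), when the Fourier coefficients of $g$ have order $|l|^{-\delta}$, the main theorem of Chesneau (2011) provides an adaptive estimator whose risk over $B^s_{2,\infty}(M)$ is at most of order

$$
\max\Big(n^{-1},\ \big(n/\sqrt{\log n}\big)^{-8s/(4s+4\delta+1)}\Big). \tag{2}
$$

The lower bound of that paper has no logarithm, and a second estimator is needed for supersmooth kernels. It asks what can be done for $p<2$, and whether one estimator can handle both types of kernel.

The closest results for $p<2$ concern testing. Ingster et al. (2012) found the detection rates over weighted $\ell_p$ bodies in the singular basis; see also Laurent et al. (2012). The boundary between our zones and our polynomial exponents correspond to those of Ingster et al. (2012). We know of no earlier determination of the minimax or adaptive rates for $\|f\|_2^2$ in model (1) with $p<2$.

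In this paper, we answer both questions of Chesneau (2011). For kernels with polynomial decay, we obtain the following.

- We find the exact minimax and adaptive rates over all the balls $B^s_{p,q}(M)$ with $s>(1/p-1/2)_+$. In contrast to the direct model, there is a nonparametric region where adaptation costs nothing, and a critical line where the rate depends on $q$.
- For $p\ge2$, we show that the logarithm in (2) is a necessary price of adaptation when $s<\delta+1/4$, and we remove it when $s=\delta+1/4$.
- We bound the risk at each $f$, and we prove a matching lower bound over the functions obtained by shrinking and rearranging the wavelet coefficients of $f$. This gives optimality on all classes stable under these operations.
- In the interior of the parametric region, a second tuning of the estimator is asymptotically efficient.

For supersmooth kernels, the same estimator attains the minimax rate over all these Besov balls.

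Section 2 introduces the wavelets and the function classes. Section 3 contains the assumptions on $g$ and the empirical coefficients. The estimator is built in Sect. 4 and its properties are stated in Sect. 5. Section 6 gives a summary and some open problems. All proofs are in Sect. 7.

## 2 Wavelets and Besov balls

### 2.1 Wavelets

Write $F(h)(l)=\int_0^1h(t)e^{-2i\pi lt}dt$, $f_l=F(f)(l)$ and $g_l=F(g)(l)$. Let $\psi_{j,k}$, $j\ge0$, $0\le k<2^j$, be the periodized real Meyer wavelets, and put $\psi_{-1,0}=1$. Together they form an orthonormal basis of $\mathbb L^2([0,1])$; see Meyer (1992) and Johnstone et al. (2004). Level $j\ge-1$ has $d_j=\max(1,2^j)$ elements, whose Fourier coefficients vanish outside

$$
\mathcal C_{-1}=\{0\},\qquad \mathcal C_j=\{l\in\mathbb Z;\ 2^j/3<|l|<2^{j+2}/3\},\quad j\ge0 .
$$

Each integer lies in at most two of these sets.

Let $\beta_j=(\beta_{j,k})_k\in\mathbb R^{d_j}$ be the vector of coefficients of $f$ at level $j$. With $\|\cdot\|$ the Euclidean norm, we have $\|f\|_2^2=\sum_{j\ge-1}\|\beta_j\|^2$.

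### 2.2 Besov balls and symmetric classes

Let $M>0$ and $p,q\in(0,\infty]$. Set

$$
p_*=\min(p,2),\qquad s_*=s+1/2-1/p_* .
$$

We always assume that $s_*>0$, that is, $s>(1/p-1/2)_+$. The ball $B^s_{p,q}(M)$ consists of the functions for which the sequence $a_j=d_j^{\,s+1/2-1/p}\|\beta_j\|_p$, $j\geq -1$, has $\ell_q$ norm at most $M$. By Hölder's inequality when $p>2$, such functions satisfy

$$
\|\beta_j\|\le\|\beta_j\|_{p_*}\le a_jd_j^{-s_*}\le Md_j^{-s_*}. \tag{3}
$$

We write $h\preceq f$ if, at each level, some permutation of the coefficients of $h$ is dominated in absolute value, term by term, by the coefficients of $f$. A class $\mathcal F$ is called *symmetric* if $f\in\mathcal F$ and $h\preceq f$ imply $h\in\mathcal F$. Besov balls are symmetric, and so are their unions and intersections.

## 3 Preliminary study

### 3.1 Assumptions on $g$

Throughout the paper, $g_l\neq0$ for all $l\in\mathbb Z$. Each result states which of the following conditions it requires.

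- *Assumption $(A_g)$: ordinary smooth case.* For some $c,C,\delta>0$ and all $l\in\mathbb Z$,
$$c(1+|l|)^{-\delta}\le|g_l|\le C(1+|l|)^{-\delta}.$$
- *Assumption $(A_g^*)$: supersmooth case.* For some $c,C,a,b>0$ and all $l\in\mathbb Z$,
$$ce^{-a|l|^b}\le|g_l|\le Ce^{-a|l|^b}.$$
- *Assumption $(R_g)$: regular decay.* For some $K\ge1$, we have $|g_l|\le K|g_m|$ whenever $|m|\le4|l|+1$.

Assumption $(A_g)$ implies $(R_g)$. The latter also allows, for instance, logarithmic factors in the decay.

### 3.2 Preliminary to the estimation of $\|f\|_2^2$

Let $u_{j,k}$ be the real trigonometric polynomial with Fourier coefficients $F(\psi_{j,k})(l)/\overline{g_l}$. By the Parseval identity,

$$
\widehat\beta_{j,k}=\int_0^1u_{j,k}\,dY=\beta_{j,k}+\xi_{j,k},\qquad \xi_{j,k}=n^{-1/2}\int_0^1u_{j,k}\,dW .
$$

Define

$$
\sigma_j^2=n^{-1}\max_{|l|\le2^{j+2}/3}|g_l|^{-2},\qquad v_j=\sigma_j^2\sqrt{d_j}.
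$$

Under $(A_g)$, we have $\sigma_j^2\asymp n^{-1}d_j^{2\delta}$. For any $\theta\in\mathbb R^{d_j}$,

$$
\mathbb V(\langle\theta,\xi_j\rangle)=n^{-1}\sum_{l\in\mathcal C_j}|g_l|^{-2}\Big|F\Big(\sum_k\theta_k\psi_{j,k}\Big)(l)\Big|^2\le\sigma_j^2\|\theta\|^2 .
$$

Hence the covariance matrix $\Sigma_j$ of $\xi_j$, which is known, satisfies $\Sigma_j\le\sigma_j^2I$. Since a frequency belongs to at most two levels, the same computation gives, for any set of levels $\mathcal J$,

$$
\mathbb V\Big(\sum_{j\in\mathcal J}\langle\beta_j,\xi_j\rangle\Big)\le2\sum_{j\in\mathcal J}\sigma_j^2\|\beta_j\|^2. \tag{4}
$$

Let $\zeta_j\sim\mathcal N(0,\sigma_j^2I-\Sigma_j)$ be independent of $Y$. Then $\widehat\beta_j+\zeta_j\sim\mathcal N(\beta_j,\sigma_j^2I)$. Comparing correlated wavelet noise with independent noise is a classical device; see Donoho (1995) and Johnstone (1999).

## 4 Estimator

Let $Z\sim\mathcal N(0,1)$ and $\mu_t=\mathbb E((Z^2-t)_+)$. For $d\ge1$, $x\ge1$ and $y\in\mathbb R^d$, set

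$$
T_{d,x}(y)=\Big(\max_{t\in\{0,1,2,\dots\}}\Big\{\sum_{k=1}^d\big((y_k^2-t)_+-\mu_t\big)-\operatorname{pen}(t)\Big\}\Big)_+,
$$

where

$$
\operatorname{pen}(t)=160\Big(\sqrt{de^{-t/4}(x+t)}+x+t\Big).
$$

For $\eta>0$, put $x_j=\log(e+v_j/\sqrt\eta)$. Our estimator is

$$
\widehat Q_{n,\eta}=\sum_{j\ge-1}\sigma_j^2\ \mathbb E\Big(T_{d_j,x_j}\big(\sigma_j^{-1}(\widehat\beta_j+\zeta_j)\big)\ \Big|\ Y\Big). \tag{5}
$$

Each conditional expectation is an integral against the known law of $\zeta_j$, so the estimator is not randomized. The terms are nonnegative, and the proof of Theorem 1 shows that the series converges. The default choice is

$$
\widehat Q_n=\widehat Q_{n,1/n}.
$$

The value $t=0$ gives a global thresholding of the level, as in Gayraud and Tribouley (1999) and Chesneau (2011). A large $t$ retains only the largest coefficients. The parameter $\eta$ is the order of the risk that we accept at $f=0$.

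The centered statistics $(y_k^2-t)_+-\mu_t$ come from Cai and Low (2005, 2006), and penalized maximization comes from Laurent and Massart (2000) and Cai and Low (2006). Penalties that grow with the distance to a reference level are in the spirit of Delyon and Juditsky (1996). Here the threshold is selected separately at each level, which allows a comparison with a lower bound for each $f$.

**Remark** The estimator $\widehat Q_n$ depends only on $Y$, $n$ and $g$, and its formula is the same for all kernels. The constant 160 has not been optimized.

## 5 Results

We begin with bounds valid for each function, then turn to Besov balls in the ordinary smooth and supersmooth cases.

### 5.1 Results: arbitrary functions and symmetric classes

For $\theta\in\mathbb R^d$ and $x\ge1$, define

$$
S_\theta(t)=\sum_{k=1}^d\min(\theta_k^2,t),\qquad \omega(\theta,x)=\sup_{t\ge0}\ \min\big(S_\theta(t),\ \sqrt{dx}\,e^{-t/2}\big).
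$$

Set $B_j=\sigma_j^2\,\omega(\beta_j/\sigma_j,x_j)$ and

$$
\mathbf B_\eta(f)=\sum_jB_j,\qquad \mathbf V(f)=\sum_{j:\ \|\beta_j\|\ge\sigma_j}\sigma_j^2\|\beta_j\|^2,\qquad \mathbf H_\eta(f)=\sum_j\min(\|\beta_j\|^2,\sigma_j^2x_j).
$$

The term $\mathbf B_\eta$ measures the part of $\|f\|_2^2$ that the noise can hide, and $\mathbf V$ is a variance term.

**Theorem 1** *There is an absolute constant $C$ such that, for all $n\ge1$, $\eta>0$ and $f\in\mathbb L^2([0,1])$,*

$$
R(\widehat Q_{n,\eta},f)\le C\big(\eta+\mathbf V(f)+\mathbf B_\eta(f)^2+\mathbf H_\eta(f)^2\big).
$$

*In particular, $R(\widehat Q_{n,\eta},0)\le C\eta$. If $(R_g)$ holds and $\eta\ge n^{-2}$, then $\mathbf H_\eta(f)\le C'\mathbf B_\eta(f)$, where $C'$ depends only on $K$ and $g_0$.*

The next theorem shows that neither $\mathbf B_\eta$ nor $\mathbf V$ can be reduced.

**Theorem 2** *Suppose that $(R_g)$ holds. There is a constant $c>0$, depending only on $K$, such that, for all $n\ge1$, $\eta>0$ and $f\in\mathbb L^2([0,1])$, every estimator with $R(\widetilde Q,0)\le\eta$ satisfies*

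$$
\sup_{h\preceq f}R(\widetilde Q,h)\ge c\big(\mathbf B_\eta(f)^2+\mathbf V(f)\big).
$$

**Corollary 1** *Suppose that $(R_g)$ holds, and let $A\ge1$ and $\eta\ge n^{-2}$. For every symmetric class $\mathcal F$ and every estimator with $R(\widetilde Q,0)\le A\eta$,*

$$
\sup_{f\in\mathcal F}R(\widehat Q_{n,\eta},f)\le C\Big(\eta+\sup_{f\in\mathcal F}R(\widetilde Q,f)\Big),
$$

*where $C$ depends only on $K$, $g_0$ and $A$.*

The competitor $\widetilde Q$ may be designed for $\mathcal F$, whereas $\widehat Q_{n,\eta}$ and $C$ do not depend on $\mathcal F$.

### 5.2 Results: ordinary smooth case

Set

$$
\Delta=p_*s_*-(2-p_*)\delta,\qquad \Lambda=1+2p_*(s_*+\delta)=1+4\delta+2\Delta,
$$

$$
r=2-\frac{p_*(4\delta+1)}{\Lambda},\qquad r'=\frac{2s_*}{s_*+\delta}.
$$

A direct computation gives $r'-r=\Delta/(\Lambda(s_*+\delta))$. The case $\Delta\le0$ occurs only for $p<2$, and $r=r'=2-p$ when $\Delta=0$. Define

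$$
\varphi_n(\eta)=
\begin{cases}
n^{-r}\big(\log(e+n^{-r}/\eta)\big)^{2\Delta/\Lambda}, & \text{when }\Delta>0,\\[1mm]
(\log n/n)^{2-p}(\log n)^{2(1-p/q)_+}, & \text{when }\Delta=0,\\[1mm]
(\log n/n)^{r'}, & \text{when }\Delta<0 .
\end{cases}
$$

In Theorems 3 and 4, the constants and the meaning of "$n$ large enough" depend on $g,s,p,q,M$, but not on $\eta$.

**Theorem 3** *Suppose that $(A_g)$ holds and $s_*>0$. There is a constant $C$ such that, for $n$ large enough and all $\eta\ge n^{-2}$,*

$$
\sup_{f\in B^s_{p,q}(M)}R(\widehat Q_{n,\eta},f)\le C\big(\eta+n^{-1}+\varphi_n(\eta)\big).
$$

**Theorem 4** *Suppose that $(A_g)$ holds and $s_*>0$. There is a constant $c>0$ such that, for $n$ large enough and all $\eta\ge n^{-2}$, every estimator with $R(\widetilde Q,0)\le\eta$ satisfies*

$$
\sup_{f\in B^s_{p,q}(M)}R(\widetilde Q,f)\ge c\big(n^{-1}+\varphi_n(\eta)\big).
$$

These two theorems describe the trade-off between the risk at zero and the maximal risk. The minimax and adaptive rates are special cases.

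**Corollary 2** *Suppose that $(A_g)$ holds and $s_*>0$.*

1. *The minimax risk over $B^s_{p,q}(M)$ has the exact order $n^{-1}+\varphi_n(1)$.*
2. *The estimator $\widehat Q_n$ attains this order, unless $\Delta>0$ and $r<1$.*
3. *If $\Delta>0$ and $r<1$, the maximal risk of $\widehat Q_n$ has the exact order $n^{-r}(\log n)^{2\Delta/\Lambda}$. No estimator with $R(\widetilde Q,0)=O(n^{-r-\varepsilon})$ for some $\varepsilon>0$ has a maximal risk of smaller order.*

The condition in part 3 holds for any estimator that has a polynomially faster rate on some other ball, because every ball contains $0$.

For $p\ge2$, we have $r=8s/(4s+4\delta+1)$ and $2\Delta/\Lambda=r/2$. So (2) is the optimal adaptive rate when $s<\delta+1/4$. At $s=\delta+1/4$, the estimator $\widehat Q_n$ attains $n^{-1}$, whereas (2) gives $n^{-1}\sqrt{\log n}$.

For $p<2$, the bound (2) applies only through the embedding of $B^s_{p,q}$ in $B^{s_*}_{2,\infty}$. Our rate is faster by a power of $n$ whenever $s_*<\delta+1/4$. For example, take $B^1_{1,\infty}(M)$, which contains a ball of functions of bounded variation, and $\delta>1/2$. The embedding gives $(\sqrt{\log n}/n)^{4/(4\delta+3)}$, while $\widehat Q_n$ attains the minimax rate $(\log n/n)^{4/(4\delta+2)}$.

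Setting formally $\delta=0$ gives $\Delta>0$ and returns the nonparametric rates of Cai and Low (2005, 2006). The zones $\Delta\le0$ are thus caused by the ill-posedness. The boundary $\Delta=0$ is also the one that appears in the estimation of $f$ itself under the $\mathbb L^2$ risk; see Johnstone et al. (2004).

The minimax rate is $n^{-1}$ exactly when $p>1$ and $s\ge\delta+1/(2p_*)$, or $p\le1$ and $s>\delta+1/p-1/2$. In the interior of this region, we also obtain the constant.

**Theorem 5** *Suppose that $(A_g)$ holds and $s>\delta+\max\big(1/(2p_*),\,1/p_*-1/2\big)$. Let $n^{-2}\le\eta_n=o(n^{-1})$, and let $u_f$ be the function with Fourier coefficients $f_l/\overline{g_l}$. Then*

$$
\lim_{n\to\infty}\ \sup_{f\in B^s_{p,q}(M)}\mathbb E_f\Big(\Big(\sqrt n\,\big(\widehat Q_{n,\eta_n}-\|f\|_2^2\big)-2\int_0^1u_f\,dW\Big)^2\Big)=0 .
$$

*In particular, $nR(\widehat Q_{n,\eta_n},f)-4\sum_l|f_l/g_l|^2\to0$ uniformly over the ball.*

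The quantity $4\sum_l|f_l/g_l|^2$ is the efficiency constant of the model. Butucea and Méziani (2011) attain it over ellipsoids of known smoothness.

### 5.3 Results: supersmooth case

**Theorem 6** *Suppose that $(A_g^*)$ holds and $s_*>0$. There are constants $c,C>0$ such that, for $n$ large enough,*

$$
c(\log n)^{-4s_*/b}\le\inf_{\widetilde Q}\sup_{f\in B^s_{p,q}(M)}R(\widetilde Q,f)\le\sup_{f\in B^s_{p,q}(M)}R(\widehat Q_n,f)\le C(\log n)^{-4s_*/b}.
$$

For $p\ge2$, this is the rate obtained by Chesneau (2011) with a separate linear estimator.

## 6 Conclusion and open questions

Table 1 collects the rates over $B^s_{p,q}(M)$ for $s_*>0$.

**Table 1** Minimax rates, and ratio of the maximal risk of $\widehat Q_n$ to the minimax risk

| Case | Minimax rate | Order of the ratio |
|---|---|---|
| $(A_g)$, $\Delta>0$, $r\ge1$ | $n^{-1}$ | $1$ |
| $(A_g)$, $\Delta>0$, $r<1$ | $n^{-r}$ | $(\log n)^{2\Delta/\Lambda}$, necessary for adaptation |
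| $(A_g)$, $\Delta=0$ | $n^{-1}+(\log n/n)^{2-p}(\log n)^{2(1-p/q)_+}$ | $1$ |
| $(A_g)$, $\Delta<0$ | $n^{-1}+(\log n/n)^{r'}$ | $1$ |
| $(A_g^*)$ | $(\log n)^{-4s_*/b}$ | $1$ |

The following problems are not treated here.

- Outside the region of Theorem 5, we give exact orders but not exact constants. The comparison with independent noise is too coarse for that purpose.
- Theorem 1 holds for any kernel with nonvanishing Fourier coefficients, but Theorem 2 requires $(R_g)$. We do not claim optimality for oscillating spectra, such as that of the box-car.
- Our arguments use the Gaussian structure of (1), and do not apply as they stand to density deconvolution.

## 7 Proofs

The letters $c$ and $C$ stand for positive constants whose values may change from line to line. For a random variable $X$, we write $\|X\|_{L^2}=(\mathbb E(X^2))^{1/2}$.

We start with some elementary facts. Since $v_{-1}\le v_0$ and $v_{j+1}\ge\sqrt2\,v_j$ for $j\ge0$, we have, for any $u>0$,

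$$
\sum_{j:\ v_j\le u}v_j\le5u,\qquad \sum_{j:\ v_j>u}v_j^{-1}\le5/u. \tag{6}
$$

The function $S_\theta$ is continuous and nondecreasing, and it satisfies

$$
S_\theta(t)\ge\min(\|\theta\|^2,t),\qquad S_\theta(ut)\le uS_\theta(t)\quad(u\ge1). \tag{7}
$$

For $\theta\ne0$, there is a unique $t_*>0$ such that

$$
\omega(\theta,x)=S_\theta(t_*)=\sqrt{dx}\,e^{-t_*/2}. \tag{8}
$$

Finally, by monotonicity, for every $t\ge0$,

$$
\omega(\theta,x)\le\min(\|\theta\|^2,\sqrt{dx}),\qquad \omega(\theta,x)\le\max\big(S_\theta(t),\sqrt{dx}\,e^{-t/2}\big). \tag{9}
$$

### Proof of Theorem 1

The main step is the study of a single level.

**Proposition 1** *Let $d\ge1$, $x\ge1$, $\theta\in\mathbb R^d$ and $z\sim\mathcal N(0,I_d)$. With an absolute constant $C$,*

$$
\big\|T_{d,x}(\theta+z)-\|\theta\|^2-2\langle\theta,z\rangle1_{\{\|\theta\|^2\ge x\}}\big\|_{L^2}\le C\Big(\omega(\theta,x)+\min(\|\theta\|^2,x)+\sqrt d\,e^{-2x}\Big).
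$$

Apply Proposition 1 with $\theta=\beta_j/\sigma_j$ and $z=(\xi_j+\zeta_j)/\sigma_j$, and multiply by $\sigma_j^2$. Conditioning on $Y$ contracts the $L^2$ norm and turns $\langle\beta_j,\xi_j+\zeta_j\rangle$ into $\langle\beta_j,\xi_j\rangle$. Moreover, by (6),

$$
\sum_jv_je^{-2x_j}\le\sum_j\min(v_j,\eta/v_j)\le10\sqrt\eta .
$$

The set $\mathcal J_\eta=\{j;\ \|\beta_j\|^2\ge\sigma_j^2x_j\}$ is finite, because $\sigma_j^2x_j\ge\sigma_{-1}^2$. The sums $\mathbf B_\eta(f)$ and $\mathbf H_\eta(f)$ are at most $\|f\|_2^2$. Hence the series (5) converges in $L^2$, and the Minkowski inequality gives

$$
\Big\|\widehat Q_{n,\eta}-\|f\|_2^2-2\sum_{j\in\mathcal J_\eta}\langle\beta_j,\xi_j\rangle\Big\|_{L^2}\le C\big(\mathbf B_\eta(f)+\mathbf H_\eta(f)+\sqrt\eta\big). \tag{10}
$$

By (4) and $x_j\ge1$, the sum over $\mathcal J_\eta$ has variance at most $2\mathbf V(f)$. This proves the risk bound.

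Now suppose that $(R_g)$ holds and $\eta\ge n^{-2}$. Applying $(R_g)$ with $l=\lfloor|m|/2\rfloor$ gives $\sigma_{j+1}\le K\sigma_j$. Therefore $n\sigma_j^2\le|g_0|^{-2}K^{2j+2}$, and

$$
x_j\le\log(e+nv_j)\le C(1+\log d_j). \tag{11}
$$

Take $t=(1+\log d)/2$ in the definition of $\omega$. Since $d^{1/4}\ge t/2$, we have $\sqrt{dx}\,e^{-t/2}\ge e^{-1/4}d^{1/4}\ge t/3$. By (7), it follows that $\omega(\theta,x)\ge\frac13\min(\|\theta\|^2,t)$. Together with (11), this gives $\min(\|\beta_j\|^2,\sigma_j^2x_j)\le C'B_j$. Theorem 1 is proved. ∎

**Proof of Proposition 1** Put $h_t(y)=(y^2-t)_+$ and $m_t(y)=\min(y^2,t)$, so that $y^2=h_t(y)+m_t(y)$. Then

$$
\sum_k\big(h_t(\theta_k+z_k)-\mu_t\big)=X+N_t-U_t, \tag{12}
$$

where

$$
X=\|\theta\|^2+2\langle\theta,z\rangle,\qquad N_t=\sum_k\big(h_t(z_k)-\mu_t\big),\qquad U_t=\sum_k\big(m_t(\theta_k+z_k)-m_t(z_k)\big).
$$

The point of (12) is that $X$ does not depend on $t$. We control $N_t$ and $U_t$ in two lemmas. Set $D_t=de^{-t/4}$.

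**Lemma 1** *For $t\ge0$, we have $\mathbb E(h_t(Z)^2)\le96e^{-t/4}$ and $\mathbb E(N_t^2)\le96D_t$. Moreover, $\mathbb E(e^{\lambda N_t})\le\exp(48\lambda^2D_t)$ for $0\le\lambda\le1/8$.*

*Proof.* We have

$$
\mathbb E\big(h_t(Z)^2e^{h_t(Z)/8}\big)\le e^{-t/4}\,\mathbb E\big(Z^4e^{3Z^2/8}\big)=96e^{-t/4}.
$$

This gives the first two bounds. For the third, use $e^u\le1+u+u^2e^u/2$ for $u\ge0$. It yields

$$
\mathbb E(e^{\lambda h_t(Z)})\le\exp(\lambda\mu_t+48\lambda^2e^{-t/4}),
$$

and we conclude by independence. ∎

**Lemma 2** *For $t\ge0$, we have $\mathbb E(e^{-U_t/2})\le1$ and $\|U_t\|_{L^2}\le2S_\theta(t)+2$.*

*Proof.* Let $U_{t,k}$ be the $k$th term of $U_t$. Then

$$
\mathbb E(e^{-U_{t,k}/2})=(2\pi)^{-1/2}\int e^{-m_t(\theta_k+y)/2}\,e^{-h_t(y)/2}\,dy .
$$

The functions $e^{-m_t/2}$ and $e^{-h_t/2}$ are even and nonincreasing on $[0,\infty)$. Their upper level sets are therefore intervals centered at $0$, and two such intervals overlap most when neither is shifted. So the integral is largest at $\theta_k=0$; this is the one-dimensional inequality of Anderson (1955). At $\theta_k=0$ the expectation equals 1. The first claim follows by independence, and Jensen's inequality gives $\mathbb E(U_t)\ge0$.

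The map $u\mapsto\mathbb E(h_t(u+Z))$ is even and convex, hence minimal at $0$. Thus

$$
\mathbb E(U_{t,k})=\theta_k^2-\big(\mathbb E(h_t(\theta_k+Z))-\mu_t\big)\le\theta_k^2 .
$$

We also have $|U_{t,k}|\le\min(t,\ \theta_k^2+2|\theta_kz_k|)$. With $e_k=\min(\theta_k^2,t)$, these bounds give $\mathbb E(U_{t,k})\le e_k$ and $\mathbb E(U_{t,k}^2)\le2e_k^2+8e_k$. Hence

$$
\mathbb E(U_t^2)\le3S_\theta(t)^2+8S_\theta(t)\le(2S_\theta(t)+2)^2. \qquad∎
$$

*A bound uniform in $t$.* Lemmas 1 and 2, with the Cauchy–Schwarz and Jensen inequalities, give

$$
\mathbb E(e^{\lambda(N_t-U_t)})\le\exp(96\lambda^2D_t),\qquad 0<\lambda\le1/16 .
$$

Choose $\lambda=\frac1{16}\min\big(1,\sqrt{(x+t)/D_t}\big)$. Then

$$
96\lambda^2D_t\le x+t,\qquad \lambda\operatorname{pen}(t)/2\ge5(x+t),\qquad \lambda^{-2}\le256d .
$$

Since $u_+^2\le\lambda^{-2}e^{\lambda u}$, we obtain

$$
\mathbb E\big((N_t-U_t-\operatorname{pen}(t)/2)_+^2\big)\le256\,d\,e^{-4(x+t)} .
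$$

Let $G=\sup_t(N_t-U_t-\operatorname{pen}(t)/2)_+$, the supremum being over the integers $t\ge0$. Summing the last bound over $t$ gives $\|G\|_{L^2}\le17\sqrt d\,e^{-2x}$.

Write $T=T_{d,x}(\theta+z)$. From (12) and $\operatorname{pen}(t)/2\ge80x$,

$$
0\le T\le(X-80x)_++G. \tag{13}
$$

We also write $\langle\theta,z\rangle=\|\theta\|Z$ with $Z\sim\mathcal N(0,1)$, and $\omega=\omega(\theta,x)$.

*The case $\|\theta\|^2<x$.* Since $X\le2\|\theta\|^2+Z^2$, the bound (13) gives

$$
\big|T-\|\theta\|^2\big|\le\|\theta\|^2+h_{80x}(Z)+G .
$$

By Lemma 1, $\|h_{80x}(Z)\|_{L^2}\le10e^{-10x}$. The claim follows.

*The case $\|\theta\|^2\ge x$.* Since $X\ge-Z^2$, the bound (13) gives $T-X\le Z^2+G$. Therefore

$$
\|(T-X)_+\|_{L^2}\le2x+17\sqrt d\,e^{-2x}.
$$

It remains to prove that $\|(X-T)_+\|_{L^2}\le C(\omega+x)$. For any integer $t\ge0$, the identity (12) gives $X-T\le|N_t|+|U_t|+\operatorname{pen}(t)$. By Lemmas 1 and 2,

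$$
\|(X-T)_+\|_{L^2}\le C\big(S_\theta(t)+\sqrt{dx}\,e^{-t/16}+x+t\big). \tag{14}
$$

Let $t_*$ be as in (8). There are three possibilities.

- If $t_*\le1$, then $\sqrt{dx}\le2\omega$, and we use (14) with $t=0$.
- If $1<t_*\le\|\theta\|^2$, we use (14) with $t=\lceil8t_*\rceil\le9t_*$. By (7) and (8), we have $S_\theta(t)\le9\omega$, $\sqrt{dx}\,e^{-t/16}\le\omega$ and $t\le9t_*\le9\omega$.
- If $t_*>\|\theta\|^2$, then $\omega=\|\theta\|^2\ge1$. Since $T\ge0$, we have $\|(X-T)_+\|_{L^2}\le\|X\|_{L^2}\le3\omega$.

This completes the proof of Proposition 1. ∎

### Proof of Theorem 2

We use a simple form of the constrained risk inequality of Brown and Low (1996).

**Lemma 3** *Let $\mathbb P_1\ll\mathbb P_0$ satisfy $\int(d\mathbb P_1/d\mathbb P_0)^2d\mathbb P_0\le e^x$. For any statistic $\widetilde Q$ and any real numbers $Q_0,Q_1$,*

$$
|Q_1-Q_0|\le\big(\mathbb E_1((\widetilde Q-Q_1)^2)\big)^{1/2}+e^{x/2}\big(\mathbb E_0((\widetilde Q-Q_0)^2)\big)^{1/2}.
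$$

*Proof.* Start from $|Q_1-Q_0|\le\mathbb E_1|\widetilde Q-Q_1|+\mathbb E_1|\widetilde Q-Q_0|$, and apply the Cauchy–Schwarz inequality to each term. ∎

For the laws of $Y$ under two functions $h_0$ and $h_1$, the integral in Lemma 3 equals $\exp(n\|g\star(h_1-h_0)\|_2^2)$.

If $l\in\mathcal C_j$ and $|m|\le2^{j+2}/3$, then $|m|\le4|l|+1$. So $(R_g)$ gives $n|g_l|^2\le K^2\sigma_j^{-2}$ on $\mathcal C_j$. Put $K_1=\sqrt2K$. Since a frequency belongs to at most two levels, any function $h$ with coefficients $\beta_j(h)$ satisfies

$$
n\|g\star h\|_2^2\le K_1^2\sum_j\sigma_j^{-2}\|\beta_j(h)\|^2. \tag{15}
$$

Write $R=\sup_{h\preceq f}R(\widetilde Q,h)$, $\mathbf V=\mathbf V(f)$ and $\mathbf B=\mathbf B_\eta(f)$. We bound $R$ from below by each term in turn, assuming that the term is positive.

*The term $\mathbf V$.* For each of the finitely many levels with $\|\beta_j\|\ge\sigma_j$, put $\varepsilon_j=\sigma_j^2/\sqrt{\mathbf V}$. We have $\varepsilon_j\le1$, because $\mathbf V\ge\sigma_j^2\|\beta_j\|^2\ge\sigma_j^4$. Let $h_0$ and $h_1$ have the coefficients $\beta_j$ and $(1-\varepsilon_j)\beta_j$ at these levels, and zero elsewhere. Then $h_0,h_1\preceq f$, and

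$$
\|h_0\|_2^2-\|h_1\|_2^2\ge\sum_j\varepsilon_j\|\beta_j\|^2=\sqrt{\mathbf V},\qquad \sum_j\sigma_j^{-2}\varepsilon_j^2\|\beta_j\|^2=1 .
$$

By (15) and Lemma 3, $\sqrt{\mathbf V}\le(1+e^{K^2})\sqrt R$.

*The term $\mathbf B$.* Set

$$
A=(64K_1^2)^2,\qquad x=\max\big(\log A,\ \log(\mathbf B/\sqrt\eta)\big),\qquad w_j=v_j/\mathbf B .
$$

Then $x\ge1$. Since $v_j/\sqrt\eta\le e^xw_j$, we have $x_j\le x+\log(e+w_j)$.

*Step 1: choice of the levels.* Let $\bar w=1/(36\sqrt x)$. If $w_j\le\bar w$, then $x_j\le3x$, and (9) gives $B_j\le v_j\sqrt{3x}$. By (6), these levels contribute at most $5\sqrt{3x}\,\bar w\,\mathbf B\le\mathbf B/4$ to $\mathbf B$. Hence there is a finite set $\mathcal J$ of levels, with $w_j>\bar w$ and $\beta_j\ne0$, such that $\sum_{j\in\mathcal J}B_j\ge\mathbf B/2$.

The function $w\mapsto w^{-2}(x+\log(e+w))$ is decreasing. Therefore

$$
\sqrt{x_j}/w_j\le\sqrt{3x}/\bar w\le63x,\qquad j\in\mathcal J. \tag{16}
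$$

*Step 2: a prior at each level.* Priors with random signs and positions are standard in signal detection; see Baraud (2002). Here the amplitudes are unequal, and we give each one a block of positions proportional to its energy.

Fix $j\in\mathcal J$. Write $d=d_j$, $\theta=\beta_j/\sigma_j$ and $\omega=B_j/\sigma_j^2$, and let $t_*$ be as in (8) with $x_j$ in place of $x$. Among the $d$ numbers $\min(\theta_k^2,t_*)/8$, keep the $\lceil d/2\rceil$ largest and discard the zeros. Denote the remaining numbers by $\tau_k^2$ and their sum by $E_j$. Then

$$
\omega/16\le E_j\le\omega/8 .
$$

Choose disjoint blocks $I_k\subset\{0,\dots,d-1\}$ with $|I_k|=\lceil d\tau_k^2/(2E_j)\rceil$. This is possible. For $d=1$ there is one block of size 1, and for even $d$ the sizes add up to at most $d/2+d/2$.

Independently in each block $I_k$, put $\pm\tau_k$, with a uniform sign, at a uniform position. Set all other entries to zero. This defines a random vector $\vartheta_j$ with $\|\vartheta_j\|^2=E_j$.

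Let $\vartheta_j'$ be an independent copy of $\vartheta_j$. Using $\cosh u-1\le u^2e^u/2$ for $u\ge0$, then $\tau_k^2\le t_*/2$, and finally (8), we get

$$
\begin{aligned}
\log\mathbb E\big(e^{\langle\vartheta_j,\vartheta_j'\rangle}\big)&=\sum_k\log\Big(1+\frac{\cosh(\tau_k^2)-1}{|I_k|}\Big)\le e^{t_*/2}\sum_k\frac{\tau_k^4}{2|I_k|}\\
&\le\frac{e^{t_*/2}E_j^2}{d}\le\frac{\omega}{64}\sqrt{\frac{x_j}{d}}=\frac{B_j}{64\,\mathbf B}\,\frac{\sqrt{x_j}}{w_j}.
\end{aligned}
$$

Take the vectors $\vartheta_j$, $j\in\mathcal J$, independent, and let $\vartheta=(\vartheta_j)_{j\in\mathcal J}$. By (16),

$$
\mathbb E\big(e^{\langle\vartheta,\vartheta'\rangle}\big)\le e^x. \tag{17}
$$

*Step 3: transfer to the convolution model.* Define

$$
h_\vartheta=K_1^{-1}\sum_{j\in\mathcal J}\sigma_j\sum_k\vartheta_{j,k}\psi_{j,k}.
$$

Every realization satisfies $h_\vartheta\preceq f$, and its squared norm is the fixed number

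$$
Q_1=K_1^{-2}\sum_{j\in\mathcal J}\sigma_j^2E_j\ge\mathbf B/(32K_1^2).
$$

Let $\mathbb P_1$ be the mixture of the laws of $Y$ under $h_\vartheta$, and let $\mathbb P_0$ be its law under the zero function.

By (15), the linear map $\Gamma:\vartheta\mapsto\sqrt n\,g\star h_\vartheta$ has norm at most 1. The projection of $\sqrt n\,dY$ on the finite-dimensional range of $\Gamma$ is a sufficient statistic, with law $\mathcal N(\Gamma\vartheta,I)$. This is also the law of $\Gamma(\vartheta+z)+z'$, where $z\sim\mathcal N(0,I)$ and $z'\sim\mathcal N(0,I-\Gamma\Gamma^*)$ are independent. The statistic is thus obtained from $\vartheta+z$ by a Markov kernel that does not depend on $\vartheta$.

A Markov kernel cannot increase the chi-square divergence. For the observation $\vartheta+z$, the second moment of the mixture likelihood ratio is the left side of (17). Hence $\int(d\mathbb P_1/d\mathbb P_0)^2d\mathbb P_0\le e^x$, and Lemma 3 yields

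$$
Q_1\le\sqrt R+e^{x/2}R(\widetilde Q,0)^{1/2}.
$$

If $x=\log(\mathbf B/\sqrt\eta)$, the last term is at most

$$
e^{x/2}\sqrt\eta=\mathbf Be^{-x/2}\le\mathbf B/\sqrt A\le Q_1/2,
$$

so $\sqrt R\ge Q_1/2$. If $x=\log A$, we use $R(\widetilde Q,0)\le R$, which holds because $0\preceq f$. This gives $\sqrt R\ge Q_1/(1+\sqrt A)$.

In both cases $R\ge c\mathbf B^2$. Theorem 2 is proved. ∎

### Proof of Corollary 1

Replacing $\eta$ by $A\eta$ divides each $x_j$ by a factor at most $1+\log A$. Moreover, $\omega(\theta,ux)\le\sqrt u\,\omega(\theta,x)$ for $u\ge1$. Hence $\mathbf B_\eta(f)^2\le(1+\log A)\mathbf B_{A\eta}(f)^2$. For each $f\in\mathcal F$, apply Theorem 1 with $\eta$ and Theorem 2 with $A\eta$. The result follows because $\{h;\ h\preceq f\}\subset\mathcal F$. ∎

### Proofs of Theorems 3 and 4

Besov balls are symmetric and $(A_g)$ implies $(R_g)$. So both theorems follow from Theorems 1 and 2 and the next proposition.

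**Proposition 2** *Suppose that $(A_g)$ holds and $s_*>0$. For $n$ large enough, uniformly in $\eta\ge n^{-2}$,*

$$
\sup_{f\in B^s_{p,q}(M)}\mathbf B_\eta(f)^2\asymp\varphi_n(\eta),\qquad cn^{-1}\le\sup_{f\in B^s_{p,q}(M)}\mathbf V(f)\le C\big(n^{-1}+\varphi_n(\eta)\big).
$$

**Proof of Proposition 2**

*The bounds for $\mathbf V$.* The constant function $f=M$ gives $\mathbf V(f)=M^2\sigma_{-1}^2\ge cn^{-1}$ for $n$ large enough.

For the upper bound, (3) shows that $\|\beta_j\|\ge\sigma_j$ forces $d_j\le Cn^{1/(2s_*+2\delta)}$. Summing $\sigma_j^2\|\beta_j\|^2\le Cn^{-1}d_j^{2(\delta-s_*)}$ over these levels, we get

$$
\mathbf V(f)\le C\begin{cases}n^{-1},& s_*>\delta,\\ n^{-1}\log n,& s_*=\delta,\\ n^{-r'},& s_*<\delta.\end{cases}
$$

In all cases, $\mathbf V(f)\le C(n^{-1}+(\log n/n)^{r'})$. Finally, $(\log n/n)^{r'}\le C\varphi_n(\eta)$. This is clear for $\Delta\le0$, and it follows from $r'>r$ for $\Delta>0$.

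*Two inequalities for $B_j$.* We have $\min(y^2,u)\le|y|^{p_*}u^{1-p_*/2}$. By (3) and (9), for $f$ in the ball and any $t>0$,

$$
B_j\le Ca_j^{p_*}(t/n)^{1-p_*/2}d_j^{-\Delta}+v_j\sqrt{x_j}\,e^{-t/2}. \tag{18}
$$

Conversely, suppose that $\beta_j$ has $m$ entries of modulus $\tau\sigma_j$ and that its other entries are zero. Taking $t=\tau^2$ in the definition of $\omega$ gives

$$
B_j\ge\sigma_j^2\min\big(m\tau^2,\ \sqrt{d_jx_j}\,e^{-\tau^2/2}\big). \tag{19}
$$

Below, $\alpha\in(0,1]$ is a small constant, and all unspecified coefficients are zero.

*The case $\Delta>0$.* Set

$$
\rho=2\delta+1/2,\qquad x=\log(e+n^{-r}/\eta),\qquad D=(n^{p_*}/x)^{1/\Lambda}.
$$

Then $1\le x\le C\log n$ and $v_j\asymp n^{-1}d_j^\rho$. Since $\rho+\Delta=\Lambda/2$,

$$
\varepsilon_n:=n^{-1}D^\rho\sqrt x=n^{p_*/2-1}D^{-\Delta}=\varphi_n(\eta)^{1/2}.
$$

Put $y_j=d_j/D$. We have $v_j/\sqrt\eta\asymp y_j^\rho\,\varepsilon_n/\sqrt{x\eta}$. Also, $\varepsilon_n^2/(x\eta)=(e^x-e)x^{2\Delta/\Lambda-1}$ lies between $(e^x-e)/x$ and $e^x$. Together with $x_j\ge1$, this gives

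$$
x_j\le Cx\big(1+(\log y_j)_+\big)\ \text{ for all } j,\qquad x_j\ge cx\ \text{ when } y_j\ge1. \tag{20}
$$

For $y_j\le1$, the bounds (9) and (20) give $B_j\le v_j\sqrt{x_j}\le C\varepsilon_ny_j^\rho$. For $y_j>1$, we use (18) with $t=2(\rho+1)\log y_j$ and obtain

$$
B_j\le C\varepsilon_n(1+\log y_j)\big(y_j^{-\Delta}+y_j^{-1}\big).
$$

Summing over $j$ gives $\mathbf B_\eta(f)\le C\varepsilon_n$.

For the lower bound, take the level with $D\le d_j<2D$. For $n$ large enough, $x\le d_j$. Choose

$$
(m,\tau)=\big(\lceil\sqrt{d_jx}\,\rceil,\ \alpha\big)\ \text{ if } p<2,\qquad (m,\tau)=\big(d_j,\ \alpha(x/d_j)^{1/4}\big)\ \text{ if } p\ge2 .
$$

In both cases,

$$
a_j=d_j^{\,s+1/2-1/p}m^{1/p}\tau\sigma_j\le C\alpha\big(D^\Lambda x/n^{p_*}\big)^{1/(2p_*)}=C\alpha .
$$

So $f$ belongs to the ball when $\alpha$ is small. By (19) and (20), $B_j\ge c\sigma_j^2\sqrt{d_jx}\ge c\varepsilon_n$.

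*The case $\Delta\le0$.* Here $p_*=p<2$. Set

$$
D=(n/\log n)^{1/(2s_*+2\delta)},\qquad \varepsilon_n=D^{-2s_*}=(\log n/n)^{r'/2}=(\log n/n)^{1-p/2}D^{-\Delta}.
$$

By (3) and (9), the levels with $d_j>D$ contribute at most $C\varepsilon_n$ to $\mathbf B_\eta(f)$.

There are $O(\log n)$ other levels. On them, (11) shows that $v_j\sqrt{x_j}$ is bounded by a fixed power of $n$. Use (18) with $t=C_1\log n$, where $C_1$ is so large that the last term of (18) is at most $n^{-2}$. Since $\varepsilon_n\ge\log n/n$, we get

$$
\mathbf B_\eta(f)\le C\varepsilon_n+C(\log n/n)^{1-p/2}\sum_{j:\ d_j\le D}a_j^pd_j^{-\Delta}.
$$

If $\Delta<0$, the sum is at most $CD^{-\Delta}$. If $\Delta=0$, it is at most $C(\log n)^{(1-p/q)_+}$, by Hölder's inequality when $q>p$ and by $\ell_q\subset\ell_p$ when $q\le p$. Thus $\mathbf B_\eta(f)^2\le C\varphi_n(\eta)$.

For the lower bound, put $\tau=\alpha\sqrt{\log n}$. Take first $m=1$ at the level with $D\le d_j<2D$. Then $a_j\le C\alpha$. Moreover, $\sqrt{d_j}\,n^{-\alpha^2/2}\ge\tau^2$ for $\alpha$ small and $n$ large. By (19),

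$$
B_j\ge\sigma_j^2\tau^2\ge c\varepsilon_n .
$$

This settles the case $\Delta<0$, and the case $\Delta=0$ with $q\le p$.

There remains the case $\Delta=0$ with $q>p$, in which $p(s_*+\delta)=2\delta$. Fix $\nu\in(0,1/2)$ with $2\delta\nu\le1/8$. The number $L$ of levels with $D^{1-\nu}\le d_j\le D^{1-\nu/2}$ is of order $\log n$. At each of these levels, use the same $\tau$ and

$$
m_j=\big\lfloor L^{-p/q}(D/d_j)^{2\delta}\big\rfloor .
$$

For $n$ large enough, $\frac12L^{-p/q}(D/d_j)^{2\delta}\le m_j\le D^{1/8}\le d_j$. Furthermore,

$$
a_j=d_j^{s_*}m_j^{1/p}\tau\sigma_j\le C\alpha L^{-1/q}D^{s_*+\delta}\sqrt{\log n/n}=C\alpha L^{-1/q},
$$

so $f$ belongs to the ball when $\alpha$ is small. For $\alpha$ small and $n$ large, we also have

$$
m_j\tau^2\le D^{1/8}\log n\le D^{1/4}n^{-\alpha^2/2}\le\sqrt{d_j}\,e^{-\tau^2/2}.
$$

By (19), $B_j\ge\sigma_j^2m_j\tau^2\ge cL^{-p/q}\varepsilon_n$. Summing over the $L$ levels gives

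$$
\mathbf B_\eta(f)\ge cL^{1-p/q}\varepsilon_n\ge c\,\varphi_n(\eta)^{1/2}.
$$

Proposition 2 is proved, and with it Theorems 3 and 4. ∎

### Proof of Corollary 2

For the upper bound in part 1, apply Theorem 3 with $\eta=n^{-1}+\varphi_n(1)$. For this choice, $\varphi_n(\eta)\le C\varphi_n(1)$. For the lower bound, either $R(\widetilde Q,0)>1$, which suffices because $0$ is in the ball, or Theorem 4 applies with $\eta=1$.

Next, apply Theorem 3 with $\eta=n^{-1}$. When $\Delta\le0$, the rate $\varphi_n(\eta)$ does not depend on $\eta$. When $\Delta>0$, we have $\varphi_n(n^{-1})\le Cn^{-1}$ if $r\ge1$, and $\varphi_n(n^{-1})\asymp n^{-r}(\log n)^{2\Delta/\Lambda}$ if $r<1$. This proves part 2 and the upper bound in part 3.

The lower bound in part 3 is Theorem 4 with $\eta=n^{-r-\varepsilon'}$, where $0<\varepsilon'<\min(\varepsilon,1)$. It applies in particular to $\widehat Q_n$, whose risk at zero is $O(n^{-1})$. ∎

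### Proof of Theorem 5

The assumption on $s$ means that $r>1$ and $r'>1$; the latter is $s_*>\delta$. Hence $\varphi_n(\eta_n)=o(n^{-1})$. By Theorem 1 and Proposition 2, the right side of (10) is $o(n^{-1/2})$, uniformly over the ball.

Since $s_*>\delta$, the bounds (3) and (4) show that $\|u_f\|_2$ is bounded over the ball and that

$$
\sqrt n\sum_j\langle\beta_j,\xi_j\rangle=\int_0^1u_f\,dW .
$$

It remains to control the levels omitted in (10). By (3), (4) and (11),

$$
n\,\mathbb V\Big(\sum_{j\notin\mathcal J_{\eta_n}}\langle\beta_j,\xi_j\rangle\Big)\le C\sum_jd_j^{2\delta}\min\big(d_j^{-2s_*},\ n^{-1}d_j^{2\delta}(1+\log d_j)\big).
$$

The right side does not depend on $f$, and it tends to $0$ by dominated convergence. The last assertion follows from $\mathbb V(\int_0^1u_f\,dW)=\sum_l|f_l/g_l|^2$. ∎

### Proof of Theorem 6

*The upper bound.* We use Theorem 1 with $\eta=n^{-1}$. Let $D=\alpha(\log n)^{1/b}$, where $2a(4\alpha/3)^b=1/2$.

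For $d_j\le D$, Assumption $(A_g^*)$ gives $\sigma_j^2\le Cn^{-1/2}$, and hence $x_j\le C\log n$. By (9), these levels contribute at most $n^{-1/2}$ times a power of $\log n$ to each of $\mathbf B_\eta$, $\mathbf H_\eta$ and $\mathbf V$.

A level with $d_j>D$ contributes at most $\|\beta_j\|^2$ to each of $\mathbf B_\eta$ and $\mathbf H_\eta$, and at most $\|\beta_j\|^4$ to $\mathbf V$. By (3), we conclude that

$$
R(\widehat Q_n,f)\le CD^{-4s_*}\le C(\log n)^{-4s_*/b}.
$$

*The lower bound.* Let $j\ge0$ be the smallest integer such that $2a(2^j/3)^b\ge\log n$. Then $d_j\asymp(\log n)^{1/b}$. Define

$$
h=Md_j^{-s_*}\psi_{j,0}\ \text{ if } p\le2,\qquad h=Md_j^{-s-1/2}\sum_k\psi_{j,k}\ \text{ if } p>2 .
$$

Then $h\in B^s_{p,q}(M)$ and $\|h\|_2^2=M^2d_j^{-2s_*}$. Since $|g_l|^2\le Cn^{-1}$ on $\mathcal C_j$, we have $n\|g\star h\|_2^2\le C$. Lemma 3, applied to $0$ and $h$, shows that every estimator has a maximal risk of at least $cd_j^{-4s_*}\ge c(\log n)^{-4s_*/b}$. ∎
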